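\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\FedHash}{\texttt{FedHash}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Step}{Step}

\title{Two-Way Communication Limits and a Matching Algorithm for Differentially Private Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
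\maketitle

\begin{abstract}
In private federated M-estimation, $m$ clients with $n$ samples each help an untrusted server estimate a $d$-dimensional parameter. Auddy, Peng and Paul (2026) gave near-minimax methods under $\mu$-Gaussian differential privacy, the cheapest of which exchanges order $md$ numbers. We determine how far this cost can be reduced when the clients are numerous and $d\gtrsim\log(mn)$. Up to logarithmic factors, $m(1+d/n+\min\{n\mu^2,d\})$ bits are necessary and sufficient for the minimax mean squared error. The term $d/n$ is the cost of the link from the server to the clients. For $n\le d$ we prove that every rate-optimal protocol must send $\Omega(d)$ bits to roughly a $1/n$ fraction of the clients. This holds although only the server needs the estimate, and even if uploads and rounds are unlimited. We propose \FedHash, in which clients recover the iterates from short hashes by using their own data. It attains the minimax rate within a constant factor and meets the bounds on both links at once. For constant $\mu$, the optimal cost per client falls from $d$ at $n=1$ to $\sqrt d$ at $n\approx\sqrt d$, and returns to $d$ at $n\approx d$.
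\end{abstract}

\section{Introduction}

Federated learning fits a model to data that stay with the clients who own them \citep{mcmahan}. The server sends the current model to the clients over the \emph{downlink}, and the clients return summaries of their data over the \emph{uplink}. When the server is not trusted, these summaries must be differentially private. A method is then judged by its accuracy, its privacy and its traffic on both links.

\citet{app} studied these three criteria for smooth, strongly convex M-estimation under federated $\mu$-Gaussian differential privacy ($\mu$-fed-GDP). With $m$ clients, $n$ samples per client and $N=mn$, they showed that the minimax mean squared error (MSE) is, up to logarithmic factors,
\begin{equation}\label{eq:rate}
r_*=\max\Big\{\frac dN,\ \frac{md^2}{\mu^2N^2}\Big\}.
\end{equation}
\citet{caili} proved a lower bound of order $r_*$ for bounded $\mu$, with arbitrary interaction and sample reuse. The remaining room for improvement is therefore mainly in communication. Auddy et al.\ reduce the cost from $O(md\log(Nd))$ real numbers for \texttt{FedSGD} to $O(md\log m)$ for \texttt{FedHybrid}, and to $O(md)$ for \texttt{FedNewton} when $m$ is not too large. They give no lower bound on it.

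We ask whether $md$ can be beaten. Compressing the uploads is not enough, because sending the model once to every client already costs $md$. On the other hand, it is not obvious that the server has to send anything. Only the server must produce an estimate, and without privacy the clients could simply upload their data.

We make two contributions. The first is a lower bound on the downlink that holds for all private protocols (Theorem~\ref{th:down}). If $n\le d$, an MSE of order $r_*$ requires that order $m/(n\log(en))$ clients each receive $\Omega(d)$ bits. The second is an algorithm, \FedHash, whose MSE is $O(r_*)$ with no logarithmic loss (Theorem~\ref{th:upper}). Its average client downloads $\widetilde O(1+d/n)$ bits and uploads $\widetilde O(1+\min\{n\mu^2,d\})$ bits. The upload cannot be shortened either, so the total number of bits needed for the minimax rate is
\begin{equation}\label{eq:total}
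\widetilde\Theta\Big(m\Big[1+\frac dn+\min\{n\mu^2,d\}\Big]\Big).
\end{equation}
This holds for every $n$, provided that $d\gtrsim\log N$ and $m$ exceeds $d(1+\mu^{-2})$ by a polylogarithmic factor. Corollary~\ref{cor:main} also gives the optimal MSE under smaller budgets. For $\mu=1$, the bits per client are as follows, up to logarithmic factors.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $n=1$ & $1\le n\le\sqrt d$ & $\sqrt d\le n\le d$ & $n\ge d$\\ \hline
Uplink & $1$ & $n$ & $n$ & $d$\\
Downlink & $d$ & $d/n$ & $d/n$ & at most $1$\\ \hline
Total & $d$ & $d/n$ & $n$ & $d$\\ \hline
\end{tabular}
\end{center}

The lower bound has the following explanation. A client can locate the parameter only to within $\sqrt{d/n}$, which leaves exponentially many candidate locations. Privacy lets it report on the loss at very few of them. Unless the server spends $\Omega(d)$ bits to name the right one, the client contributes nothing about the loss at that scale. The upper bound works because such fine-scale corrections have small variance, so only a few clients need to compute them.

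Most minimax theory for distributed estimation charges only for what the clients send \citep{zhang,braverman,barnes}. The same is true of results that combine privacy with communication limits \citep{chen,salgia}. Our uplink lower bound adapts this literature. \citet{korhonen} count both directions, but for arbitrary local functions rather than i.i.d.\ samples. The closest downlink lower bound that we know is that of \citet{tyurin}. It concerns nonconvex optimization by zero-respecting methods with random sparsification, whereas we restrict neither computation nor coding. Our hard loss follows the idea of \citet{saleh}, who hide many small perturbations inside a client's region of uncertainty to bound one-shot protocols with short uploads. Here the uploads are unlimited, the server may answer adaptively, and the quantity to be bounded is the length of its answers.

The algorithm also draws on earlier ideas. Sums of gradient differences come from \citet{sarah}, and geometrically shrinking sample sizes from multilevel Monte Carlo \citep{giles}. The downlink is a code with side information \citep{wz,steinberg}, built on the Poisson matching lemma of \citet{lianan}. \citet{egger} use random coding on the downlink with a prior known to both ends. In our case the side information is the client's private data, so the act of decoding can itself leak. We control this with the stable subsets of \citet{kohli}; see also \citet{linder}. The periodic uplink code is related to those of \citet{mayekar} and \citet{caiwei}.

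\section{Background and notations}

Client $i\in\{1,\dots,m\}$ holds $D_i=(X^{(i)}_1,\dots,X^{(i)}_n)$, and all $N=mn$ samples are i.i.d.\ from an unknown law $P$. The loss $\rho(x,\theta)$ is known to everyone. The target $\theta_0$ minimizes $L_0(\theta)=\EE\rho(X,\theta)$ over $\Theta$. We write
\[
\Lambda=\log(2Nd),\qquad b=\min\{n\mu^2,d\},\qquad\text{so that}\quad r_*=\frac{d^2}{Nb}.
\]
We take $0<\mu\le\sqrt d$ throughout, since a larger $\mu$ changes neither $b$ nor $r_*$. In particular $b\ge\mu^2$. Norms are Euclidean or operator norms, and logarithms are natural.

\subsection{Assumptions}

We use the assumptions of \citet{app}. We fix the radius of $\Theta$ at the scale $\sqrt d$ that appears in their bounds, and we state the stationarity of $\theta_0$ explicitly. A centered random vector $\xi$ is \emph{$\sigma^2$-sub-Gaussian} if $\EE e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

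\begin{assumption}
$\Theta=\{\theta\in\RR^d:\|\theta\|\le\sqrt d\}$ and $\nabla L_0(\theta_0)=0$.
\end{assumption}
\begin{assumption}
$\nabla^2L_0(\theta)\succeq\tau_1I_d$ for all $\theta\in\Theta$.
\end{assumption}
\begin{assumption}
$\nabla\rho(X,\theta)-\nabla L_0(\theta)$ is $\tau_3^2$-sub-Gaussian for each $\theta\in\Theta$.
\end{assumption}
\begin{assumption}
For every $x$, the Hessian $\nabla^2\rho(x,\cdot)$ has norm at most $\tau_2$ and is $W$-Lipschitz on $\Theta$.
\end{assumption}

Their tail condition on the Hessian follows from Assumption 4. The letters $c,C$ denote positive constants that depend only on $\tau_1,\tau_2,\tau_3$. The upper bound concerns the regime
\begin{equation}\label{eq:regime}
d\ge C_0\Lambda,\qquad m\ge C_0\,d\,(1+\mu^{-2})\Lambda^6,
\end{equation}
where $C_0$ is a sufficiently large constant. We do not need the condition $n\gtrsim d$ used by Auddy et al.

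\subsection{Protocols and Differential Privacy}

\begin{definition}[Protocol]\label{def:protocol}
All parties see a random variable $\omega$ that is independent of the data, and each client also has independent private randomness. A protocol is an almost surely finite sequence of exchanges. In each exchange the server, using $\omega$ and all earlier exchanges, chooses a client and sends it a binary string. The client replies with a nonempty binary string computed from its data, its private randomness, $\omega$ and its own exchanges so far. The server's string may be empty only in its first exchange with that client. The transcript $T$ consists of $\omega$ and all exchanges, and the estimator $\hat\theta$ is a function of $T$.

The protocol has \emph{budgets $(U,V)$} if, for every $P$ satisfying Assumptions 1--4, the expected total length of the replies is at most $mU$ and that of the server's strings is at most $mV$.
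\end{definition}

Thus a broadcast is charged once per recipient, and a client may speak first at no downlink cost. Samples may be reused in any number of exchanges. There is no free clock: if a client is to use a data-dependent round number, the server must send it.

Following \citet{drs}, we call two laws \emph{$\mu$-close} if, at every level, testing between them is at least as hard as testing between $N(0,1)$ and $N(\mu,1)$.

\begin{definition}[Federated Gaussian Differential Privacy]
A protocol is $\mu$-fed-GDP if the laws of $T$ are $\mu$-close for any two values of $(D_1,\dots,D_m)$ that differ in one sample of one client.
\end{definition}

\section{Proposed Method and Theoretical Results}

\subsection{The \FedHash\ Algorithm}

\FedHash\ (Algorithm~\ref{alg}) is a projected gradient method that uses new clients in each phase. Set
\[
q=1-\frac{\tau_1}{2\tau_2},\quad k=\lceil9\Lambda\sqrt n\rceil,\quad \ell=\lceil4\Lambda^2(1+b)\rceil,\quad\lambda=\Lambda\sqrt{b/\ell}\le\tfrac12,\quad \varepsilon_*=6\sqrt{\Lambda/n}.
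\]
The constants $C_1,C_2,C_3\ge1$ below are fixed in the proofs, before $C_0$. The phases are $j=0,\dots,J$, where $J$ is the largest integer with $q^{2J}d\ge C_1r_*$. Let $\mathcal E=\{\varepsilon_*,2\varepsilon_*,4\varepsilon_*,\dots\}$, stopped at its first element that is at least $1$. Phase $j$ has one \emph{pilot group} of radius $\varepsilon$ for each $\varepsilon\in\mathcal E$. A pilot group consists of $\lceil32\Lambda\rceil$ batches of $\lceil C_2\Lambda^2d/b\rceil$ clients. The phase also has a \emph{main group} of radius $\varepsilon_*$ and size
\[
M_j=\big\lceil\tfrac12(1-q)\,m\min\{q^j,\Lambda^2q^{2j}\}\big\rceil .
\]
All groups are disjoint and fixed in advance.

\paragraph{Iterates.}
Let $\mathcal N_j\subset\Theta$ be a $q^j\sqrt d$-net with at most $(3/q^j)^d$ points, and take $\mathcal N_0=\{0\}$. Define $\Step_j(\theta,z)$ by projecting $\theta-z/\tau_2$ onto $\Theta$ and rounding to the nearest point of $\mathcal N_{j+1}$. In phase $j\ge1$, for a pair $a=(\theta,\theta')\in\mathcal N_{j-1}\times\mathcal N_j$, put
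\[
R_a=\tau_2\big(\|\theta'-\theta\|+q^j\sqrt d\big),\qquad u_a(x)=\frac{\nabla\rho(x,\theta')-\nabla\rho(x,\theta)}{R_a}.
\]
Then $\|u_a\|\le1$. The phase estimates $\EE u_{a_j}(X)$ for $a_j=(\theta^{(j-1)},\theta^{(j)})$. In phase $0$ we instead set $R_{a_0}=(\tau_2+3\tau_3)\sqrt d$ and let $u_{a_0}(x)$ be the projection of $\nabla\rho(x,0)/R_{a_0}$ onto the unit ball.

\paragraph{Downlink.}
The variable $\omega$ contains independent Poisson processes $\Xi_0,\dots,\Xi_J$ on $\RR^d\times(0,\infty)$ with Lebesgue intensity. Each point of $\Xi_j$ carries an independent uniform \emph{label} of
\[
\beta_j=\Big\lceil C_3\Big(\frac{d+k\Lambda}{nq^{2j}}+\Lambda^3\Big)\Big\rceil
\]
bits. The \emph{$y$-cost} of $(z,t)\in\Xi_j$ is $t/\varphi_j(z-y)$, where $\varphi_j$ is the density of $N(0,q^{2j}I_d)$. Ties are broken by a fixed rule. The server takes its step with the point of least $\hat g_j$-cost, where $\hat g_j$ is its gradient estimate.

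A client of phase $0$ receives nothing. A client of phase $j\ge1$ receives either the pair $a_j$ itself or the labels of the points used in phases $0,\dots,j-1$. The labels are sent if $n\ge4k$ and they are the shorter message.

\paragraph{Decoding.}
Given the labels and a nonempty set $I\subset\{1,\dots,n\}$, a client can replay the algorithm from $\vartheta_0=0$. For $i=0,\dots,j-1$, it computes the mean $y$ of $\nabla\rho(X_t,\vartheta_i)$ over $t\in I$. Among the points of $\Xi_i$ with the received label it takes the one of least $y$-cost, and sets $\vartheta_{i+1}=\Step_i(\vartheta_i,z)$, where $z$ is the location of that point. Write $F(I)=(\vartheta_{j-1},\vartheta_j)$.

Call $I$ \emph{$a$-stable} if $|I|\ge n-k$ and $F(I')=a$ for all $I'\subset I$ with $|I'|\ge n-2k$. The weight of $a$ is
\begin{equation}\label{eq:weight}
w_a=1-\frac{n-\max\{|I|: I\text{ is $a$-stable}\}}{k},
\end{equation}
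with $w_a=0$ if no set is $a$-stable. A client of phase $0$, or one that receives $a_j$ itself, gives $a_j$ weight one and every other pair weight zero.

\paragraph{Uplink.}
Let $\tri$ be the $4$-periodic function equal to $x$ on $[-1,1]$ and to $2-x$ on $[1,3]$. For each client, $\omega$ contains a uniform matrix $G\in\{\pm1\}^{\ell\times d}$ with rows $G_h$, and uniform shifts $\alpha_1,\dots,\alpha_\ell\in[0,4)$, all independent. A client of radius $\varepsilon$ puts $s=24\varepsilon\sqrt\Lambda$ and computes
\[
y_a=\frac1n\sum_{t=1}^n\operatorname{clip}\big(Gu_a(X_t)\big),\qquad f_a=\big(\tri(y_{a,h}/s+\alpha_h)\big)_{h\le\ell},
\]
where $\operatorname{clip}$ projects onto the ball of radius $8\sqrt\ell$. It sends independent signs $B_1,\dots,B_\ell\in\{\pm1\}$ with mean vector
\begin{equation}\label{eq:signs}
\lambda\sum_aw_af_a .
\end{equation}

\paragraph{Aggregation.}
Let $\chi$ be $4$-periodic, equal to $1$ on $[-\frac12,\frac12]$, to $-1$ on $[\frac32,\frac52]$, and to $0$ on the rest of the period. Given a \emph{center} $v$, the server converts a client's signs into
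\begin{equation}\label{eq:unwrap}
\tilde u=v+\frac{2s}{\lambda\ell}\sum_{h=1}^\ell\chi\big(\langle G_h,v\rangle/s+\alpha_h\big)B_hG_h .
\end{equation}
It starts from $v=0$ and processes the pilot groups in decreasing order of radius. In each group it averages \eqref{eq:unwrap} within batches and selects the batch average around which the smallest ball contains a strict majority of the batch averages. The projection of this point onto the unit ball is the new center. Finally it averages \eqref{eq:unwrap} over the main group and projects onto the ball of radius $1/(\Lambda\sqrt n)$ about the last center. The result is $\hat u_j$. The clients never need the centers, so a phase takes one round.

\begin{algorithm}[h]
\caption{\FedHash}\label{alg}
\DontPrintSemicolon
\KwIn{Data $\{D_i\}_{i=1}^m$; loss $\rho$; privacy parameter $\mu$; public randomness $\omega$.}
\KwOut{$\hat\theta=\theta^{(J+1)}$}
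Set $\theta^{(0)}=0$ and $\hat g_{-1}=0$.\;
\For{$j=0,\dots,J$}{
If $j\ge1$, the server sends $a_j$ or the labels to the clients of phase $j$.\;
Each client of phase $j$ computes its weights and returns signs with mean \eqref{eq:signs}.\;
The server computes $\hat u_j$ and $\hat g_j=\hat g_{j-1}+R_{a_j}\hat u_j$.\;
It finds $(z_j,t_j)\in\Xi_j$ of least $\hat g_j$-cost and sets $\theta^{(j+1)}=\Step_j(\theta^{(j)},z_j)$.\;
}
\end{algorithm}

The privacy guarantee holds for all datasets, including those on which decoding fails.

\begin{lemma}[Privacy guarantee for \FedHash]\label{lem:priv}
Algorithm~\ref{alg} is $\mu$-fed-GDP.
\end{lemma}

\begin{theorem}[Error and communication of \FedHash]\label{th:upper}
Suppose that Assumptions 1--4 and \eqref{eq:regime} hold. Then Algorithm~\ref{alg} uses at most $m$ clients, each once, in at most $C\Lambda$ rounds, and
\[
\EE\|\hat\theta-\theta_0\|^2\le Cr_* .
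\]
Its message lengths are deterministic, and it has budgets
\[
U\le C\Lambda^2(1+b),\qquad V\le C\min\big\{d,\ \Lambda^3(\Lambda+d/n)\big\}.
\]
\end{theorem}

\begin{remark}[Origin of $d/n$]
Ignore logarithms. The gradient differences of phase $j$ have relative size $q^j$, so $mq^{2j}$ clients suffice to estimate them. These clients must reproduce steps of resolution $q^j$ per coordinate, and their own gradients are accurate to $n^{-1/2}$ per coordinate. This takes $d/(nq^{2j})$ bits each. Every phase therefore costs about $md/n$ bits.
\end{remark}

\subsection{Lower bounds}

The losses and laws in this subsection satisfy Assumptions 1--4 with $(\tau_1,\tau_2,\tau_3,W)=(\frac12,\frac32,2,1)$, and suprema are over all $P$ for which these assumptions hold. Put $\eta(p)=p\log(e/p)$ and $\eta(0)=0$. This function is concave and increasing on $[0,1]$.

\begin{theorem}[Downlink lower bound]\label{th:down}
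Let $d\ge400\Lambda$. There is a loss $\rho$, strongly convex in $\theta$ for every $x$, with the following property. Consider any $\mu$-fed-GDP protocol, with no limit on its uploads or exchanges. Suppose that, for every $P$, the expected fraction of clients that receive more than $d/200$ bits is at most $p\in[0,1]$. Then
\[
\sup_P\EE\|\hat\theta-\theta_0\|^2\ \ge\ \frac cn\min\Big\{1,\frac dn\Big\}\min\Big\{d,\frac{r_*}{\eta(p)}\Big\}.
\]
For a protocol with downlink budget $V$ one may take $p=\min\{1,200V/d\}$.
\end{theorem}

\begin{remark}[Federation bias]
For $p=0$ and $n\ge d$ the bound is $cm^2d^2/N^2$. This is the order of the squared bias in the bound of \citet{app} for \texttt{FedAvg}. No number of rounds removes it unless some client receives $\Omega(d)$ bits.
\end{remark}

\begin{remark}[Without privacy]\label{rem:nonpriv}
The theorem also holds for non-private protocols with $U\le e^{d/200}$, with $r_*$ replaced by $d/N$. This is checked at the end of its proof.
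\end{remark}

The corresponding bound for the uplink uses the Fisher information method of \citet{barnes} and \citet{caili}.

\begin{proposition}[Uplink lower bound]\label{prop:up}
For the loss $\frac12\|\theta-x\|^2$, every $\mu$-fed-GDP protocol with uplink budget $U>0$ satisfies
\[
\sup_P\EE\|\hat\theta-\theta_0\|^2\ge c\min\Big\{d,\ r_*\max\Big(1,\frac{1+b}{U\log(e+1/U)}\Big)\Big\}.
\]
\end{proposition}

\subsection{Communication cost of the minimax rate}

Fix $\tau_1\le\frac12$, $\tau_2\ge\frac32$, $\tau_3\ge2$ and $W\ge1$. Define
\[
\mathcal R(U,V)=\sup_\rho\ \inf\ \sup_P\ \EE\|\hat\theta-\theta_0\|^2,
\]
where $(\rho,P)$ satisfy Assumptions 1--4 and the infimum is over $\mu$-fed-GDP protocols with budgets $(U,V)$. Theorem~\ref{th:upper} and part (a) below give \eqref{eq:total}.

\begin{corollary}\label{cor:main}
Suppose that \eqref{eq:regime} holds.
\begin{enumerate}
\item[(a)] Fix $K\ge1$ and let $N$ be large enough in terms of $K$. If $\mathcal R(U,V)\le Kr_*$, then $U\ge c_K(1+b)$. If also $n\le d$, then $V\ge c_Kd/(n\log(en))$.
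\item[(b)] Let $V\ge1$ and $\kappa=\min\{1,\ U/(1+b),\ V/(1+d/n)\}$. If $m\kappa\ge Cd(1+\mu^{-2})\Lambda^{10}$, then
\[
\frac{c}{\Lambda}\cdot\frac{r_*}\kappa\ \le\ \mathcal R(U,V)\ \le\ C\Lambda^4\cdot\frac{r_*}\kappa .
\]
\end{enumerate}
\end{corollary}

In part (b) the scarcer link alone determines the error. Up to logarithms, the best response to a shortage is to run \FedHash\ on a fraction $\kappa$ of the clients. Table~\ref{tab} compares the methods.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline
Method & Rounds & Uplink per client & Downlink per client\\ \hline
\texttt{FedSGD} & $O(\log Nd)$ & $O(d\log Nd)$ reals & $O(d\log Nd)$ reals\\
\texttt{FedHybrid} & $O(\log m)$ & $O(d\log m)$ reals & $O(d\log m)$ reals\\
\texttt{FedNewton} & $2$ & $O(d)$ reals & $O(d)$ reals\\ \hline
\FedHash & $O(\log Nd)$ & $\widetilde O(1+b)$ bits & $\widetilde O(1+d/n)$ bits\\
Lower bound & any & $\Omega(1+b)$ bits & $\widetilde\Omega(d/n)$ bits if $n\le d$\\ \hline
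\end{tabular}
\caption{Average communication for an optimal or near-optimal MSE, with $b=\min\{n\mu^2,d\}$. The first three rows are from \citet{app}, under their conditions. The last two hold under \eqref{eq:regime}.}\label{tab}
\end{table}

\section{Conclusion}

We have determined, up to logarithmic factors, the number of bits needed for minimax private federated M-estimation with many clients. The cost $md$ is necessary when $n$ is bounded or $n\mu^2\gtrsim d$, and it can be reduced polynomially in between. For $n\le d$ the downlink has its own threshold $d/n$, which longer uploads and further rounds cannot lower.

The results have some limits. \FedHash\ uses public randomness and an exponential-time decoder. The downlink bound is for a worst-case loss whose samples have exponentially many coordinates, and particular models may need less. For $n>d$ we identify the total cost but not the exact downlink cost, which is then at most polylogarithmic per client. Unequal sample sizes, fewer clients than \eqref{eq:regime} allows, and the exact logarithmic factors remain open.

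\appendix
\section{Proofs of Lemmas and Theorems}

\subsection{Auxiliary facts and lemmas}

Throughout, $\gamma=e^{-10\Lambda}$. Let $\xi\in\RR^D$ be $\sigma^2$-sub-Gaussian under $P$, let $Y$ be a real random variable, and let $A$ be an event of probability $p>0$. Then
\begin{gather}
\EE e^{\|\xi\|^2/(4\sigma^2)}\le2^{D/2},\qquad \PP\big(\|\xi\|^2>\sigma^2(2D+4t)\big)\le e^{-t},\label{eq:F1}\\
\|\EE_Q\xi\|^2\le2\sigma^2\KL(Q\|P)\quad\text{for every law }Q,\label{eq:F2}\\
\EE[Y\one_A]\le p\log(\EE e^Y/p).\label{eq:F3}
\end{gather}
These standard facts follow, in order, from integrating the sub-Gaussian bound over $v\sim N(0,I/(2\sigma^2))$, from the Donsker--Varadhan inequality, and from Jensen's inequality conditional on $A$.

\begin{proposition}[\citealp{drs}]\label{prop:gdp}
The laws $N(v,I)$ and $N(v',I)$ are $\|v-v'\|$-close. Closeness is symmetric and is preserved by post-processing. If $P$ and $Q$ are $\mu$-close, their R\'enyi divergence of order $\alpha\ge1$ is at most $\alpha\mu^2/2$. If changing one sample always gives $\mu$-close laws, then changing $n$ samples gives $n\mu$-close laws.
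\end{proposition}

The next two lemmas serve the upper bound.

\begin{lemma}[Aggregation]\label{lem:agg}
Assume \eqref{eq:regime}. Suppose that all clients of a phase encode the same fixed function $u$, with $\|u\|\le1$ and with weight one. Let $u_0=\EE u(X)$ and let $M\le m$ be the size of the main group. If $C_2$ is large enough, the output $\hat u$ satisfies
\[
\EE\|\hat u-u_0\|^2\le\frac{Cd}{nbM},\qquad\PP\Big(\|\hat u-u_0\|>\frac2{\Lambda\sqrt n}\Big)\le2\Lambda\gamma .
\]
\end{lemma}

\begin{proof}
Consider a client of radius $\varepsilon$ and a fixed center $v$ with $\|v\|\le1$ and $\|v-u_0\|\le\varepsilon$. Let $\bar u$ be the client's sample mean of $u$, and put
\[
x_h=\langle G_h,v\rangle/s+\alpha_h,\qquad e_h=\langle G_h,\bar u-v\rangle/s .
\]
Let $A$ be the event that nothing is clipped and $\max_h|e_h|\le\frac12$. Given the data, $Gu(X_t)$ is $1$-sub-Gaussian, so by \eqref{eq:F1} it is clipped with probability at most $e^{-15\ell}$. Since $\EE\|\bar u-u_0\|^2\le1/n$, the bounded differences inequality gives $\|\bar u-u_0\|\le\varepsilon_*$ except with probability $\gamma$. In that case $\|\bar u-v\|\le2\varepsilon$, and Hoeffding's inequality gives $\PP(|e_h|>\frac12)\le2e^{-18\Lambda}$. As $\Lambda\le\ell\le e^{4\Lambda}$, we obtain $\PP(A^c)\le3\gamma$.

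Let $u'$ be the conditional mean of $\tilde u$ given the data, $G$ and the shifts, and let
\[
u''=v+\frac{2s}\ell\sum_h\big(\chi(x_h)\tri(x_h)+\chi(x_h)^2e_h\big)G_h .
\]
For $|e|\le\frac12$ we have $\chi(x)\tri(x+e)=\chi(x)\tri(x)+\chi(x)^2e$. Hence $u'=u''$ on $A$. Always $\|u'-u''\|\le4s\sqrt d+4d\le Cd^2$, because $s\le144\Lambda$. Thus $\EE\|u'-u''\|^2\le C/N$.

The variable $x_h$ is uniform modulo $4$ and independent of $G$ and the data. Over a period, $\chi\tri$ has mean $0$ and $\chi^2$ has mean $\frac12$. Given the data, $u''-v$ is therefore an average of $\ell$ i.i.d.\ vectors with mean $\bar u-v$ and second moment at most $8d(s^2+\|\bar u-v\|^2)$. Also $\tilde u-u'$ is conditionally centered, with second moment at most $4s^2d/(\lambda^2\ell)$. So $\tilde u-u'+u''$ is unbiased for $u_0$, with MSE at most
\[
\frac{4s^2d}{\lambda^2\ell}+\frac{8d(s^2+\varepsilon^2+1/n)}\ell+\frac1n\le\frac{C\varepsilon^2d}{\Lambda b}.
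\]
Here we used $\lambda^2\ell=\Lambda^2b\le\ell$, $\varepsilon^2\ge36\Lambda/n$ and $b\le d$. It follows that the average of $\tilde u$ over $M'\le m$ clients has MSE at most
\begin{equation}\label{eq:batch}
\frac{C\varepsilon^2d}{\Lambda bM'}+\frac CN\le\frac{C'\varepsilon^2d}{\Lambda bM'} .
\end{equation}

By \eqref{eq:batch}, for large $C_2$ each batch average in a pilot group lies within $\varepsilon/(18\Lambda^{3/2})$ of $u_0$ with probability at least $0.9$. By Hoeffding's inequality a strict majority do so, except with probability $\gamma$. Two strict majorities intersect, so the new center is then within $\varepsilon/(6\Lambda^{3/2})\le\varepsilon/2$ of $u_0$. The initial center $0$ is within the largest radius, and each center is independent of the groups that follow it. Induction over the at most $2\Lambda$ pilot groups shows that the last center is within $\varepsilon_*/(6\Lambda^{3/2})=1/(\Lambda\sqrt n)$ of $u_0$, except with probability $2\Lambda\gamma$. This proves the tail bound.

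On that event the final projection cannot increase the error, so \eqref{eq:batch} applies with $\varepsilon=\varepsilon_*$. Off the event the error is at most $3$. This proves the MSE bound.
\end{proof}

Stability requires correct decoding from every large subsample. A plain union bound would add about $k\Lambda$ bits to every label. The following simultaneous form of Poisson matching avoids this by using that the subsample means are close to one another.

\begin{lemma}[Simultaneous matching]\label{lem:match}
Let $\Xi$ be a Poisson process on $\RR^d\times(0,\infty)$ with Lebesgue intensity and independent uniform $\beta$-bit labels. Define costs using the density $\varphi$ of $N(0,\sigma^2I_d)$. Fix $g,y_0\in\RR^d$ and a finite set $\mathcal Y$ such that $\|y_0-g\|\le A_1\sigma$ and $\|y-y_0\|\le A_2\sigma$ for all $y\in\mathcal Y$. Let $(z^*,t^*)$ be the point of least $g$-cost. Then $z^*\sim N(g,\sigma^2I_d)$. Moreover, for any $p\ge1$, except with probability at most
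\[
2^{-\beta}\exp\big(3A_1^2+3pA_2^2+p^{-1}\log|\mathcal Y|\big),
\]
the point $(z^*,t^*)$ has strictly the least $y$-cost among the points with its label, for all $y\in\mathcal Y$ at once.
\end{lemma}

\begin{proof}
The map $(z,t)\mapsto(z,t/\varphi(z-g))$ sends $\Xi$ to a Poisson process of intensity $\varphi(z-g)\,dz\,dt$. Hence the least $g$-cost $E$ is standard exponential, and $z^*=g+\sigma Z$ with $Z\sim N(0,I_d)$ independent of $E$. Given this point, the others form a Poisson process whose intensity is at most Lebesgue measure.

Put $h_y=(y-g)/\sigma$ and $\mathcal W=\EE\exp(\max_{y\in\mathcal Y}\langle Z,h_y\rangle)$. The largest $y$-cost of the selected point is
\[
E'=E\max_y\exp\big(\tfrac12\|h_y\|^2-\langle Z,h_y\rangle\big),\qquad\text{so}\quad\EE E'\le e^{A_1^2+A_2^2}\,\mathcal W .
\]
A competing point must lie in $\{(z,t):t\le E'\max_y\varphi(z-y)\}$. This set has measure at most $E'\mathcal W$, since $\int\max_y\varphi(z-y)\,dz=\EE\max_y\exp(\langle Z,h_y\rangle-\frac12\|h_y\|^2)$. The competing point must also carry the same label. The failure probability is thus at most $2^{-\beta}e^{A_1^2+A_2^2}\mathcal W^2$. By the Cauchy--Schwarz and Jensen inequalities,
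\[
\mathcal W^2\le\EE e^{2\langle Z,h_{y_0}\rangle}\Big(\sum_y\EE e^{2p\langle Z,h_y-h_{y_0}\rangle}\Big)^{1/p}\le e^{2A_1^2}\,|\mathcal Y|^{1/p}\,e^{2pA_2^2}.\qedhere
\]
\end{proof}

The remaining lemmas serve the lower bounds. Let $T_i$ be the sequence of exchanges of client $i$. For a possible value $t$ of $T_i$, let $K_i(t\mid D,\omega)$ be the probability that the client, holding $D$ and fed the server strings of $t$ in order, gives the replies of $t$.

\begin{lemma}[Transcripts]\label{lem:trans}
The following hold for every protocol and every $P$.
\begin{enumerate}
\item[(a)] Given $T$, the datasets are independent, and the conditional law of $D_i$ is proportional to $K_i(T_i\mid D,\omega)P^{\otimes n}(dD)$.
\item[(b)] $\PP(T_i=t\mid D_i,\omega)\le K_i(t\mid D_i,\omega)$. The sum of $K_i(t\mid D,\omega)$ over all $t$ with at most $v$ downlink bits is at most $2\cdot4^v$.
\item[(c)] If client $i$ uploads $x$ bits in expectation, then $I(D_i;T)\le x(3+\log(1+1/x))$.
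\item[(d)] If the protocol is $\mu$-fed-GDP, then $I(D_i;T)\le n^2\mu^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\omega$ and the data. A transcript occurs exactly when it agrees with the server's rule and every client gives the prescribed replies. Its probability is then $\prod_iK_i$. This proves (a) and the first claim of (b).

There are $2^{2u-1}$ sequences of nonempty strings of total length $u\ge1$, and hence at most $4^v$ sequences of total length at most $v$. Allowing an empty first string at most doubles the count. For each fixed sequence of server strings, the probabilities of the reply sequences sum to at most one. This proves (b).

For (c), condition on $\omega$ and on the data and randomness of the other clients, all of which are independent of $D_i$. Then $T$ is determined by the replies of client $i$, so $I(D_i;T)$ is at most their entropy. Their total length has entropy at most $\log(1+x)+x\log(1+1/x)$, which is the entropy of a geometric variable of mean $x$. Given the length, their entropy is on average at most $x\log4$.

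For (d), replace $D_i$ by an independent copy, and use Proposition~\ref{prop:gdp} and the joint convexity of $\KL$.
\end{proof}

\begin{lemma}[Van Trees bound]\label{lem:vt}
Suppose that each sample contains a vector $y\in\{\pm1\}^d$ with independent coordinates and mean $\nu\in[-\frac12,\frac12]^d$. Suppose that the rest of the sample is independent of $y$ and has a law free of $\nu$. Let $S_i$ be the sum, over the samples of client $i$, of the score $\big((y_h-\nu_h)/(1-\nu_h^2)\big)_{h\le d}$. If the coordinates of $\nu$ are i.i.d.\ with density $2\cos^2(\pi t)$, then every estimator $\hat\nu(T)$ satisfies
\[
\EE\|\hat\nu-\nu\|^2\ge\frac{d^2}{4\pi^2d+\sum_i\EE\|\EE_\nu[S_i\mid T]\|^2}.
\]
The score of one sample is $2$-sub-Gaussian and has norm at most $2\sqrt d$.
\end{lemma}

\begin{proof}
The van Trees inequality \citep{gill} bounds the Bayes risk below by $d^2$ divided by the sum of two terms: the trace of the Fisher information of the prior, which is $4\pi^2d$, and the prior mean of the trace of the Fisher information of $T$. It applies because the law of $T$ is a finite mixture of fixed laws, with positive weights that are polynomial in $\nu$. The score of $T$ is $\sum_i\EE_\nu[S_i\mid T]$. By the conditional independence in Lemma~\ref{lem:trans}(a), the expected inner product of terms $i\ne i'$ equals $\EE_\nu\langle S_i,S_{i'}\rangle=0$. Finally, each coordinate of the score has absolute value at most $2$ and ranges over an interval of length at most $8/3$, so Hoeffding's lemma gives the last claim.
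\end{proof}

The server may decide whom to inform after reading the uploads. We therefore need to bound the information carried by an arbitrary event of the transcript.

\begin{lemma}[Information on an event]\label{lem:event}
Let the protocol be $\mu$-fed-GDP. Let $S_i=\sum_t\xi(X^{(i)}_t)$, where $\xi(X)\in\RR^d$ is $2$-sub-Gaussian. For every event $A$ determined by $T$, with $\PP(A)=p$,
\[
\EE\big[\|\EE[S_i\mid T]\|^2\one_A\big]\le C\,nb\,\eta(p).
\]
Without privacy the same holds with $d$ in place of $b$.
\end{lemma}

\begin{proof}
By Jensen's inequality, \eqref{eq:F1} and \eqref{eq:F3}, the left side is at most
\[
\EE[\|S_i\|^2\one_A]\le8np\log(2^{d/2}/p)\le Cnd\,\eta(p).
\]
It remains to prove the bound $Cn^2\mu^2\eta(p)$.

Fix one sample $X$ of client $i$. Let $\mathsf P$ be the law of $(X,T)$ and $\mathsf Q$ the product of its marginals. Then $\mathsf Q$ is obtained by running the protocol with an independent copy in place of $X$. By Proposition~\ref{prop:gdp} and the joint convexity of $(P,Q)\mapsto\int(dP)^\alpha(dQ)^{1-\alpha}$ for $\alpha>1$, the R\'enyi bounds hold between $\mathsf P$ and $\mathsf Q$ in both directions. For $Z=\log(d\mathsf P/d\mathsf Q)$ they say that $\EE_{\mathsf Q}e^{\alpha Z}\le e^{\alpha(\alpha-1)\mu^2/2}$ when $\alpha\notin(0,1)$. For $\alpha\in(0,1)$ this expectation is at most one. Hence, under both $\mathsf P$ and $\mathsf Q$,
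\[
\EE e^{tZ}\le e^{(t^2+|t|)\mu^2/2}\quad(t\in\RR),\qquad\PP\big(|Z|>\mu^2/2+\mu x\big)\le2e^{-x^2/2}\quad(x\ge0).
\]
Let $Y=\min\{|Z|,Z^2\}/\mu^2$. Treating $\mu\ge1$ and $\mu<1$ separately, we see that $|Z|\le\mu^2/2+\mu x$ implies $Y\le2+2x^2$. So $\EE e^{Y/8}\le C$ under both laws.

Let $H(T)$ be the divergence $\KL$ of the conditional law of $X$ given $T$ from $P$. For all real $z$,
\[
ze^z-e^z+1\le z(e^z-1)\le(e^z+1)\min\{|z|,z^2\}.
\]
Since $\mathsf P(A)=\mathsf Q(A)=p$, this and \eqref{eq:F3} give
\[
\EE[H(T)\one_A]=\EE_{\mathsf Q}\big[(Ze^Z-e^Z+1)\one_A\big]\le\mu^2\big(\EE_{\mathsf P}[Y\one_A]+\EE_{\mathsf Q}[Y\one_A]\big)\le C\mu^2\eta(p).
\]
By \eqref{eq:F2}, $\|\EE[\xi(X)\mid T]\|^2\le4H(T)$. The claim follows from $\|\EE[S_i\mid T]\|^2\le n\sum_t\|\EE[\xi(X_t^{(i)})\mid T]\|^2$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Lemma~\ref{lem:priv}]
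Fix $\omega$ and the message received by a client. Suppose first that it consists of labels. Two stable sets intersect in at least $n-2k$ indices, so at most one pair $a$ has positive weight.

Let $D$ and $D'$ differ at index $t$. Suppose that $w_a(D)>0$, and let $I$ attain the maximum in \eqref{eq:weight}. Then $|I|>n-k$, and $I\setminus\{t\}$ is $a$-stable for $D'$. Hence $w_a(D')\ge w_a(D)-1/k$. By symmetry, $\sum_a|w_a(D)-w_a(D')|\le2/k$. For the other kinds of message the weights are constant.

Next, $\|f_a\|\le\sqrt\ell$ and $\|f_a(D)-f_a(D')\|\le16\sqrt\ell/(ns)$, where $s\ge144\Lambda/\sqrt n$. Since $\lambda\sqrt\ell=\Lambda\sqrt b\le\Lambda\mu\sqrt n$, the vector \eqref{eq:signs} changes by at most
\[
\lambda\sqrt\ell\Big(\frac2k+\frac{16}{ns}\Big)\le\mu\Big(\frac29+\frac19\Big)=\frac\mu3 .
\]
The probabilities $p_h=\PP(B_h=1)$ lie in $[\frac14,\frac34]$, where the normal quantile function $\Phi^{-1}$ is $4$-Lipschitz. So $(\Phi^{-1}(p_h))_h$ changes by at most $\mu$. The reply has the law of the coordinatewise sign of this vector plus $N(0,I_\ell)$ noise. By Proposition~\ref{prop:gdp} its laws under $D$ and $D'$ are $\mu$-close. The client replies only once. Everything before its reply is independent of its data, and everything after is post-processing.
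\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By \eqref{eq:regime} and $b\ge\mu^2$,
\begin{equation}\label{eq:rsmall}
d/N\le r_*\le d/(C_0\Lambda^6n).
\end{equation}
Hence $0\le J\le C\Lambda$, with $C$ independent of $C_1$. The pilot groups contain at most $C\Lambda^5d/b$ clients in total, and the main groups at most $m/2+J+1$. So $m$ clients suffice.

\paragraph{Communication.}
Each client uploads at most $\ell$ bits. Sending the pair $a_j$ takes at most $Cdj$ bits. The pilot clients, together with one main client per phase, therefore receive at most
\[
C\Lambda^6d^2/b\le C\Lambda^6\big(d+d^2/(n\mu^2)\big)\le Cm(1+d/n)
\]
bits. The other clients of phase $j$ number at most $m\min\{q^j,\Lambda^2q^{2j}\}$. In total they receive at most $\sum_jmq^j\,Cdj\le Cmd$ bits. If $n<4k$, then $n\le C\Lambda^2$ and this proves the claim. If $n\ge4k$, the labels sent in phase $j$ have length at most $C\big((d+k\Lambda)/(nq^{2j})+j\Lambda^3\big)$. The total is then also at most
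\[
Cm\sum_{j\le J}\Big(\Lambda^2\,\frac{d+k\Lambda}n+jq^j\Lambda^3\Big)\le Cm\Lambda^3(d/n+\Lambda).
\]

\paragraph{Error of an ideal run.}
Consider the run in which every client gives weight one to the true pair $a_j$. Let $e_j=\hat g_j-\nabla L_0(\theta^{(j)})$ and $u_i^0=\int u_{a_i}\,dP$. The gradient differences telescope, so
\begin{equation}\label{eq:ej}
\|e_j\|\le\sum_{i\le j}R_{a_i}\|\hat u_i-u_i^0\|+C\sqrt{d/N}.
\end{equation}
The last term bounds the bias from the projection in phase $0$. Indeed $\|\nabla L_0(0)\|\le\tau_2\sqrt d$, so by \eqref{eq:F1} that projection acts with probability at most $e^{-d}$. By Cauchy--Schwarz the bias is at most $C\sqrt d\,e^{-d/2}$.

Let $\Delta_j=(\EE\|\theta^{(j)}-\theta_0\|^2)^{1/2}$ and $A=2(1+1/\tau_2)/(1-q)$. We show by induction that $\Delta_j\le Aq^j\sqrt d$ for $j\le J+1$. This is clear for $j=0$. Suppose that it holds up to some $j\le J$. Then $(\EE R_{a_i}^2)^{1/2}\le CAq^i\sqrt d$ for $i\le j$. Applying Lemma~\ref{lem:agg} conditionally on the earlier phases gives
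\[
(\EE\|e_j\|^2)^{1/2}\le\frac{CAd}{\sqrt{nb}}\sum_{i\le j}\frac{q^i}{\sqrt{M_i}}+C\sqrt{r_*}\le C'A\sqrt{r_*},
\]
because $q^i/\sqrt{M_i}\le C(q^{i/2}+\Lambda^{-1})/\sqrt m$. The constant $C'$ does not depend on $C_1$.

The map $\theta\mapsto\theta-\nabla L_0(\theta)/\tau_2$ fixes $\theta_0$ and has Lipschitz constant $1-\tau_1/\tau_2=2q-1$ on $\Theta$. By Lemma~\ref{lem:match}, $z_j-\hat g_j\sim N(0,q^{2j}I_d)$. Rounding moves a point by at most $q^j\sqrt d$. Therefore
\[
\Delta_{j+1}\le(2q-1)Aq^j\sqrt d+\frac{C'A}{\tau_2}\sqrt{r_*}+\frac{1-q}2Aq^j\sqrt d .
\]
Since $q^{2j}d\ge C_1r_*$, the middle term is at most the last one when $C_1$ is large. This completes the induction. By the maximality of $J$, we get $\Delta_{J+1}^2\le A^2C_1r_*$.

\paragraph{Decoding.}
We remain in the ideal run. Fix a client of phase $j$ that receives labels, so that $n\ge4k$, and fix $i<j$. Every $R_a$ is at most $C\sqrt d$. By \eqref{eq:ej} and the tail bound in Lemma~\ref{lem:agg}, $\|e_i\|^2\le Cd/n$ except with probability $C\Lambda^2\gamma$.

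The client's data are independent of $\theta^{(i)}$. Put $\xi_t=\nabla\rho(X_t,\theta^{(i)})-\nabla L_0(\theta^{(i)})$, with sample mean $\bar\xi$. There are at most $e^{2k\Lambda}$ index sets $S$ with $|S|\le2k$. By \eqref{eq:F1} and a union bound, except with probability $2\gamma$,
\[
\|\bar\xi\|^2\le Cd/n,\qquad\Big\|\sum_{t\in S}\xi_t\Big\|^2\le Ck(d+k\Lambda)\quad\text{for all }|S|\le2k .
\]
Let $y_S$ be the mean of $\nabla\rho(X_t,\theta^{(i)})$ over $t\notin S$. Then $y_S-y_\emptyset=(|S|\bar\xi-\sum_{t\in S}\xi_t)/(n-|S|)$. On the above events,
\[
\|y_\emptyset-\hat g_i\|^2\le Cd/n,\qquad\|y_S-y_\emptyset\|^2\le Ck(d+k\Lambda)/n^2 .
\]
The process $\Xi_i$ is independent of $\hat g_i$ and of all the $y_S$. Apply Lemma~\ref{lem:match} with $\sigma=q^i$, $\mathcal Y=\{y_S:|S|\le2k\}$ and $p=n/k$. Every $y_S$ selects the server's point, except with probability
\[
2^{-\beta_i}\exp\Big(C\,\frac{d+k\Lambda}{nq^{2i}}+\frac{2k^2\Lambda}n\Big)\le\gamma,
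\]
provided that $C_3$ is large. Here we used $k^2\le100\Lambda^2n$.

Take a union bound over the clients and over $i$. Except with probability $Cm\Lambda^3\gamma\le C/N$, every replay from at least $n-2k$ samples reproduces the true iterates, by induction on $i$. Then \eqref{eq:weight} gives the true pair weight one for every client. If the actual and ideal runs use the same randomness, they coincide on this event. The squared error never exceeds $4d$, so the actual MSE is at most $A^2C_1r_*+Cd/N\le Cr_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:down}]
We construct the loss and then bound the information supplied by each client, according to the length of its downlink.

\paragraph{The loss.}
By the Varshamov--Gilbert bound there is a set $\mathcal Z\subset\{\pm1/(16\sqrt n)\}^d$ with $|\mathcal Z|\ge e^{d/8}$ whose elements pairwise differ in at least $d/4$ coordinates. Their distances are at least $2r$, where $r=\sqrt{d/n}/32$.

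Fix a smooth function $\psi$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. For a unit vector $e$ let $\Psi_e(u)=\psi(\|u\|^2)\langle e,u\rangle$. Its first three derivatives are bounded in operator norm by an absolute constant $A\ge1$. A sample is $x=(\zeta,(y_z)_{z\in\mathcal Z})$ with $\zeta\in\RR^d$ and $y_z\in\{\pm1\}^d$. Define
\[
\rho(x,\theta)=\frac12\|\theta-\zeta\|^2-\delta\sum_{z\in\mathcal Z}\psi\Big(\frac{\|\theta-z\|^2}{r^2}\Big)\langle y_z,\theta-z\rangle,\qquad\delta=\frac{\min\{r,r^2\}}{2A\sqrt d}.
\]
Note that $\delta^2\ge cn^{-1}\min\{1,d/n\}$. The perturbation indexed by $z$ equals $\delta r\sqrt d\,\Psi_{y_z/\sqrt d}((\theta-z)/r)$, so its second and third derivatives have norm at most $\frac12$. The perturbations have disjoint supports. Hence $\frac12I_d\preceq\nabla^2\rho\preceq\frac32I_d$, and the Hessian is $1$-Lipschitz.

For $z\in\mathcal Z$ and $\nu=(\nu_{z'})_{z'\in\mathcal Z}$ with $\nu_{z'}\in[-\frac12,\frac12]^d$, define $P_{z,\nu}$ as follows. The vector $\zeta$ is $N(z,I_d)$, each $y_{z'}$ has mean $\nu_{z'}$, and all coordinates are independent. At a fixed $\theta$ the gradient has the form $\theta-\zeta-\delta My_{z'}$ for one $z'$ and a fixed matrix $M$ with $\delta\|M\|\le\delta A\le1$. Assumption 3 follows. On the ball of radius $r/2$ about $z$ we have $\nabla L_0(\theta)=\theta-z-\delta\nu_z$. Since $\|\delta\nu_z\|\le r/4$,
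\[
\theta_0=z+\delta\nu_z\in\Theta .
\]

Draw $z$ uniformly, and draw each $\nu_{z'}$ independently from the prior of Lemma~\ref{lem:vt}. Let $S_i^{z'}$ be the score of $D_i$ for $\nu_{z'}$, and put $\hat S_i=\EE_{z,\nu}[S_i^z\mid T]$. Apply Lemma~\ref{lem:vt} to $(\hat\theta-z)/\delta$, conditionally on $z$ and $(\nu_{z'})_{z'\ne z}$. Jensen's inequality then gives
\begin{equation}\label{eq:bayes}
\sup_P\EE\|\hat\theta-\theta_0\|^2\ge\frac{\delta^2d^2}{4\pi^2d+\sum_i\EE\|\hat S_i\|^2}.
\end{equation}

\paragraph{Long downlinks.}
Let $A_i$ be the event that client $i$ receives more than $d/200$ bits. By Lemma~\ref{lem:event} and the concavity of $\eta$, for every $(z,\nu)$,
\begin{equation}\label{eq:long}
\sum_i\EE_{z,\nu}\big[\|\hat S_i\|^2\one_{A_i}\big]\le CNb\,\eta(p).
\end{equation}

\paragraph{Short downlinks.}
Fix $i$ and $\nu$, and let $\Gamma=e^{d/100}$. Split $D_i$ into its Gaussian part $\boldsymbol\zeta$ and its sign part $\mathbf y$. Let $\pi_\nu$ be the law of $\mathbf y$. By Lemma~\ref{lem:trans}(a), the conditional law $Q$ of $\mathbf y$ given $(T,\boldsymbol\zeta)$ is proportional to
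\[
K_i(T_i\mid\boldsymbol\zeta,\mathbf y,\omega)\,\pi_\nu(\mathbf y).
\]
Thus $Q$ is a function of $(\omega,T_i,\boldsymbol\zeta)$, and this function does not depend on $z$. Put $H=\KL(Q\|\pi_\nu)$. The concatenation of all the vectors $S_i^{z'}$ is $2n$-sub-Gaussian under $\pi_\nu$. By \eqref{eq:F2} and Lemma~\ref{lem:trans}(d),
\begin{equation}\label{eq:H}
\sum_{z'}\|\EE_QS_i^{z'}\|^2\le4nH,\qquad\EE_{z,\nu}H=I(\mathbf y;T\mid\boldsymbol\zeta)\le I(D_i;T)\le n^2d .
\end{equation}
If $Q$ is well defined and $H\le\Gamma$, let
\[
\mathcal L(\omega,T_i,\boldsymbol\zeta)=\big\{z':\|\EE_QS_i^{z'}\|^2>4n/\Gamma\big\},
\]
and otherwise let $\mathcal L$ be empty. By \eqref{eq:H}, $|\mathcal L|\le\Gamma^2$.

We now show that the true $z$ is unlikely to be in $\mathcal L$ on $A_i^c$. Let $\mathsf L_z(\boldsymbol\zeta)$ be the density of $N(z,I_d)^{\otimes n}$ with respect to $N(0,I_d)^{\otimes n}$. Then $\EE_{z,\nu}\mathsf L_z=e^{n\|z\|^2}=e^{d/256}\le\Gamma$, so $\PP_{z,\nu}(\mathsf L_z>\Gamma^2)\le1/\Gamma$. Write $\EE_0$ for expectation over independent $\omega$, $\mathbf y\sim\pi_\nu$ and $\boldsymbol\zeta\sim N(0,I_d)^{\otimes n}$. Let $t$ range over the values of $T_i$ with at most $d/200$ downlink bits. By Lemma~\ref{lem:trans}(b), and since $4^{d/200}\le\Gamma$,
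\begin{align*}
\frac1{|\mathcal Z|}\sum_z\PP_{z,\nu}\big(A_i^c,\ z\in\mathcal L,\ \mathsf L_z\le\Gamma^2\big)
&\le\frac{\Gamma^2}{|\mathcal Z|}\,\EE_0\sum_tK_i(t\mid\boldsymbol\zeta,\mathbf y,\omega)\,|\mathcal L(\omega,t,\boldsymbol\zeta)|\\
&\le2\Gamma^5e^{-d/8}\le2/\Gamma .
\end{align*}

If $H\le\Gamma$ and $z\notin\mathcal L$, then $\|\EE_QS_i^z\|^2\le4n/\Gamma$. In every case it is at most $4n^2d$. Also $\PP_{z,\nu}(H>\Gamma)\le n^2d/\Gamma$ by \eqref{eq:H}. The event $A_i$ is determined by $T$, so the conditional Jensen inequality gives
\begin{align*}
\frac1{|\mathcal Z|}\sum_z\EE_{z,\nu}\big[\|\hat S_i\|^2\one_{A_i^c}\big]
&\le\frac1{|\mathcal Z|}\sum_z\EE_{z,\nu}\big[\|\EE_QS_i^z\|^2\one_{A_i^c}\big]\\
&\le\frac{4n+4n^2d(n^2d+3)}\Gamma .
\end{align*}
Summing over $i$ gives at most $Cmn^4d^2/\Gamma\le Ce^{4\Lambda-d/100}\le C$. Together with \eqref{eq:long}, this bounds the denominator in \eqref{eq:bayes} by $C(d+Nb\,\eta(p))$, which proves the inequality. The choice $p=\min\{1,200V/d\}$ is justified by Markov's inequality.

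For Remark~\ref{rem:nonpriv}, use the non-private form of Lemma~\ref{lem:event} in \eqref{eq:long}. In \eqref{eq:H}, use Lemma~\ref{lem:trans}(c), which gives $\sum_iI(D_i;T)\le m(3U+1)$. The short downlinks then contribute at most $Cmn^2d(1+U)/\Gamma\le Ce^{2\Lambda-d/200}\le C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:up}]
Let $X\in\{\pm1\}^d$ have independent coordinates and mean $\nu=\theta_0\in[-\frac12,\frac12]^d$. Fix $\nu$, and put $\mathcal I=\sum_i\EE_\nu\|\EE_\nu[S_i\mid T]\|^2$. By \eqref{eq:F2}, Lemma~\ref{lem:trans}(c) and concavity,
\[
\mathcal I\le4n\sum_iI(D_i;T)\le CNU\log(e+1/U).
\]
If client $i$ never replies, then $\EE_\nu[S_i\mid T]=0$ by Lemma~\ref{lem:trans}(a). The expected fraction of clients that reply is at most $\min\{1,U\}$. Lemma~\ref{lem:event} therefore gives $\mathcal I\le CNb\,\eta(\min\{1,U\})$. Combining the two bounds,
\[
\mathcal I\le CNb\min\Big\{1,\frac{U\log(e+1/U)}{1+b}\Big\}.
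\]
Lemma~\ref{lem:vt} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) By \eqref{eq:rsmall}, $Kr_*<cd/n$ for large $N$. Proposition~\ref{prop:up} then forces $U\log(e+1/U)\ge c(1+b)/K$, and hence $U\ge c_K(1+b)$. If $n\le d$, Theorem~\ref{th:down} forces $\eta(p)\ge c/(Kn)$ for $p=\min\{1,200V/d\}$. Hence $p\ge c_K/(n\log(en))$.

(b) For the upper bound, apply Theorem~\ref{th:upper} to $\lfloor m\kappa/(C\Lambda^4)\rfloor$ of the clients. Condition \eqref{eq:regime} holds for this number of clients, and the total traffic is within $(mU,mV)$.

For the lower bound, the hypothesis gives $r_*/\kappa\le d/n$ and $U\ge\kappa\ge1/m$. If $\kappa\ge\frac12$ or $\kappa=U/(1+b)$, the claim follows from Proposition~\ref{prop:up}. Otherwise $\kappa=V/(1+d/n)<\frac12$, and $V\ge1$ implies $n<d$. For $p=\min\{1,200V/d\}$ we then have $\eta(p)\le C\Lambda V/d\le C\Lambda\kappa/n$. Theorem~\ref{th:down} gives the bound $cr_*/(\kappa\Lambda)$.
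\end{proof}

\end{document}
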